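# How Many Sequences Determine a Profile Hidden Markov Model?

Claude

*Autonomous unpublished manuscript*

*Tight bounds for emissions under regular tied transitions, and for deletion-free topologies*

## ABSTRACT

A profile Hidden Markov Model (HMM) is built from finitely many sequences, so identifiability raises the question of how many are needed. The known reconstruction of a deletion-free model with $n$ match states uses $\exp(\Theta(n))$ sequences. Our main result is that $\exp(O(n/\log n))$ unaligned sequences suffice to estimate every match emission probability to within $\exp(-n^{0.9})$, whatever these probabilities are. We assume that $n$, the insertion distribution and the transition probabilities are known, and that the transitions are fixed, the same at every position, and *regular*. Regularity covers deletion-free models, independent deletions, and standard models with a sufficiently small gap-opening probability. The bound is optimal up to the constant in the exponent, even for constant accuracy. A special case determines the worst-case sample complexity of recovering a string of probabilities from traces at a fixed deletion rate. We also consider deletion-free models whose unknown transition probabilities vary with position and are bounded away from 0 and 1. For these, finding the number of match states takes $n^{\Theta(\log n)}$ sequences in the worst case.

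## CCS CONCEPTS

• **Applied computing → Molecular sequence analysis**; • **Theory of computation → Sample complexity and generalization bounds**

## KEYWORDS

Profile HMMs, sample complexity, stable identifiability, trace reconstruction

## 1 INTRODUCTION

A profile HMM [7, 9] describes a family of molecular sequences by assigning a distribution of letters to each of $n$ positions, and allowing letters to be inserted and positions to be skipped. The positions are not marked in the data. Estimating the model is therefore a much harder problem than counting letters in a known alignment.

Pattabiraman and Warnow [11] began the study of identifiability for these models. They showed that a standard profile HMM need not be identifiable, and that a model without deletion states is identifiable when no match state emits the insertion distribution. They then asked how much data is needed to recover the topology and the numerical parameters. Their reconstruction reads $n$ and the emission probabilities from the sequences that contain no insertions, and such sequences are exponentially rare.

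The closest quantitative results concern trace reconstruction, in which a fixed string is observed through independent deletions. Complex analysis gave subexponential sample bounds for that problem [3, 4, 10], and Burudgunte, Valiant and Wang [2] recently obtained a quasipolynomial bound. These arguments use the fact that two different strings have a first position at which they differ by a whole letter. Two sequences of probabilities can instead drift apart gradually. Rivkin, Valiant and Valiant [12] showed that recovering a string of probabilities, which is a profile HMM without insertions, can require $2^{\Omega(\sqrt n)}$ traces. We know of no earlier worst-case upper bound of the form $\exp(o(n))$ for estimating such a string position by position, or for the models of [11].

In this paper we prove the upper bound $\exp(O(n/\log n))$ for known, position-independent, regular transitions, with no assumption on the match emissions (Theorem 2.1). The proof rests on a dichotomy. If two profiles generate nearly the same sequences, then around each position they either agree to very high precision or behave like analytic functions along arithmetic progressions. Agreement then spreads through the regions of the second kind. We show that the bound is tight (Theorem 2.7). For deletion-free models with transition probabilities bounded away from 0 and 1, we replace the exponential bound of [11] for the topology by the tight bound $n^{\Theta(\log n)}$ (Theorem 2.8). We close with the questions that remain open.

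## 2 RESULTS

### 2.1 Preliminary material and notation

Fix a finite alphabet $\Sigma$ with at least two letters. A profile HMM has a silent begin state $M_0$, match states $M_1,\dots,M_n$, insertion states $I_0,\dots,I_n$, and silent deletion states $D_1,\dots,D_n$. From a state with index $j$, the path moves to $M_{j+1}$, $I_j$ or $D_{j+1}$. Both $M_{n+1}$ and $D_{n+1}$ denote the end state.

As in [11], all insertion states emit from one known distribution $q$. The state $M_j$ emits from $p_j$, and we call $p=(p_1,\dots,p_n)$ the *profile*. We write $P_p$ for the distribution of the generated sequence, $L$ for its length, and
$$\|p-p'\|=\max_{j,\sigma}|p_j(\sigma)-p'_j(\sigma)|.$$
Observed sequences are independent.

The transitions are *tied* if the probability $a_{UV}$ of moving from a state of type $U$ to one of type $V$ does not depend on $j$. For tied transitions we always assume $0<a_{MM}<1$, $a_{IM}>0$ and $a_{DM}>0$. They are *regular* if one of the following holds:

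* **(R1)** $a_{DV}=a_{MV}$ for every type $V$.
* **(R2)** $1-a_{MM}\le a_{DM}/10$.

Every tied deletion-free model satisfies (R1), since its unused row $D$ may be set equal to row $M$. The model of [12] also satisfies (R1). Condition (R2) allows all nine transitions to be positive.

For $U,V\in\{M,D\}$, define
$$T_{UV}(z)=a_{UV}+\frac{a_{UI}a_{IV}z}{1-a_{II}z},\qquad B(z)=T(z)\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad g_d(z)=\big(B(z)^d\big)_{MM}.$$
The coefficient of $z^m$ in $g_d$ is the probability that a path leaving $M_j$ visits $M_{j+d}$ and emits its $m$-th further letter there.

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always sufficiently large. The length $L$ is dominated by $n$ plus a sum of $n+1$ independent geometric variables, so
$$\Pr[L\ge m]\le e^{-cm}\quad\text{for } m\ge Cn. \tag{1}$$
For a sequence $h$ on $\mathbb Z$, put $\hat h(\xi)=\sum_j h(j)e^{-\mathrm ij\xi}$ and $\nabla_b h(j)=h(j)-h(j-b)$. Distances between frequencies are taken modulo $2\pi$.

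### 2.2 Estimating the emission probabilities

**Theorem 2.1.** *Fix $q$ and regular tied transitions. There is a constant $C$ such that the following hold for all large $n$.*

*(a) If $d_{\rm TV}(P_p,P_{p'})\le \exp(-Cn/\log n)$, then $\|p-p'\|\le\exp(-n^{0.9})$.*

*(b) Given $n$, $q$, the transitions and $N\ge\exp(3Cn/\log n)$ sequences from any $P_p$, an estimator returns $\hat p$ with $\|\hat p-p\|\le\exp(-n^{0.9})$ with probability at least $1-1/N$.*

The proof uses five lemmas. The first three show that the sequence distribution determines the low frequencies of every local polynomial of moderate degree in the profile. The last two establish the dichotomy described in the introduction.

Let $\Lambda\ge1$ be an absolute constant, to be chosen at the end, and put
$$W=\lceil \Lambda n/\log n\rceil,\qquad \omega=\sqrt{W/n},\qquad k_0=n^{1/5},\qquad \Omega=\{e^{\mathrm i\eta}:|\eta|\le2\omega\}.$$
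Fix a letter $\sigma$. Set $u_j=p_j(\sigma)-q(\sigma)$ for $1\le j\le n$ and $u_j=0$ for other integers $j$, so that $|u_j|\le1$. A prime on a quantity built from $p$ denotes the same quantity built from $p'$.

**Lemma 2.2.** *There are a constant $C$ and a closed disc $\mathbb D$ of positive radius inside the open unit disc, depending only on the transitions, with the following property. If $A(w)=\sum_{d\ge1}c_dw^d$ is a polynomial and $\tilde A(z)=\sum_d c_dg_d(z)$, then*
$$\max_{w\in\mathbb D\cup\Omega}|A(w)|\le C\max_{|z|\le e^{C\omega^2}}|\tilde A(z)|.$$

*Proof.* The matrix $B(1)$ is stochastic with a positive first column. Its eigenvalue 1 is therefore simple, and continues to an analytic eigenvalue $f(z)$ near $z=1$. The derivative of $f$ at 1 is the stationary mean number of letters per position, which is positive. So $f$ has a local inverse, and $|f^{-1}(e^{\mathrm i\eta})|=1+O(\eta^2)$.

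Under (R1), the rows of $B$ are equal, and $\tilde A(z)=zT_{MM}(z)A(f(z))/f(z)$. The lemma follows with $\mathbb D$ a small disc around $f(z_0)$, where $z_0<1$ is real and close to 1.

Under (R2), put $\beta=T_{DM}(1)\ge a_{DM}$ and $\Delta=B_{MM}-B_{DD}$. On $|z|=1$,
$$|B_{MM}-z|\le0.2\beta,\quad |B_{DD}|\le1-\beta,\quad |\Delta|\ge0.8\beta,\quad |B_{MD}B_{DM}|\le0.1\beta^2.$$
By Rouché's theorem, the equation $s(s+\Delta)=B_{MD}B_{DM}$ has exactly one root with $|s|<0.2\beta$, and this root is continuous in $z$. The eigenvalues of $B$ are $f_1=B_{MM}+s$ and $f_2=B_{DD}-s$. They satisfy $|f_1-z|<0.4\beta$ and $|f_2|<1-0.8\beta$. Diagonalizing $B$ gives
$$(\Delta+2s)\tilde A=(\Delta+s)A(f_1)+sA(f_2).$$
Since $|s/(\Delta+s)|<1/3$, we get
$$|A(f_1)|\le\tfrac43|\tilde A|+\tfrac13|A(f_2)|. \tag{2}$$

Let $\mathbb D=\{|w|\le1-0.6\beta\}$. As $z$ traverses the unit circle, $f_1$ winds once around every point of $\mathbb D$, while $f_2$ stays inside $\mathbb D$. The maximum principle and (2) give $\max_{\mathbb D}|A|\le2\max_{|z|=1}|\tilde A|$. In a complex neighborhood of $z=1$ we have $f_1=f$ and $f_2\in\mathbb D$, and (2) remains valid by continuity. This gives the bound on $\Omega$. □

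We next use a generating function of the kind employed in [3, 4, 10]. With $j_0=0$, let
$$G(w_1,\dots,w_l)=\sum_{1\le j_1<\dots<j_l\le n}\ \prod_{i=1}^l u_{j_i}w_i^{\,j_i-j_{i-1}}.$$

**Lemma 2.3.** *There is a constant $C_1$ such that, if $d_{\rm TV}(P_p,P_{p'})\le e^{-C_1W}$, then $|G(w)-G'(w)|\le e^{-5W}$ whenever $l\le k_0$ and each $w_i$ lies in $\Omega$ or has modulus at most $1/2$.*

*Proof.* For a sequence $Y_1\cdots Y_L$, put $t_0=0$ and
$$Z=\sum_{1\le t_1<\dots<t_l\le L}\ \prod_i\big(\mathbf 1[Y_{t_i}=\sigma]-q(\sigma)\big)z_i^{\,t_i-t_{i-1}}.$$
Given the path, the letters are independent, and an inserted letter contributes a factor of mean zero. Hence
$$\mathbb EZ=\sum_{j_1<\dots<j_l}\ \prod_i u_{j_i}\,g_{j_i-j_{i-1}}(z_i).$$
For $|z_i|\le e^{C\omega^2}$ we have $|Z|\le L^le^{C\omega^2L}$. By (1),
$$|\mathbb EZ-\mathbb E'Z|\le e^{CW}d_{\rm TV}(P_p,P_{p'})+e^{-cn}.$$
Apply Lemma 2.2 to one variable at a time, at a total cost of $C^l=e^{o(W)}$. This gives $|G-G'|\le e^{(C-C_1)W}$ on $(\mathbb D\cup\Omega)^l$.

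Let $w_*$ be the center of $\mathbb D$. Given $w$ as in the lemma, replace each coordinate of modulus at most $1/2$ by $w_*+\zeta(w_i-w_*)$. Then $G-G'$ becomes a polynomial $F(\zeta)$. It is bounded by $2n^l$ on a fixed neighborhood of $[0,1]$, and by $e^{(C-C_1)W}$ on a fixed disc around 0. The two-constants theorem gives
$$|F(1)|\le e^{\theta(C-C_1)W}(2n^l)^{1-\theta},$$
where $\theta>0$ depends only on $\mathbb D$. Take $C_1$ large. □

Each match state emits at most once, so $G$ is multilinear in $u$. The next lemma removes this restriction at little cost. For a polynomial $Q$ in variables $X_s$, let $Q[u](j)$ be its value at $X_s=u_{j+s}$. Let $\|Q\|$ be the sum of the absolute values of its coefficients.

**Lemma 2.4.** *Under the hypothesis of Lemma 2.3, every polynomial $Q$ of degree at most $k_0$ in the variables $X_s$, $|s|\le2W$, satisfies*
$$\Big|\sum_j\big(Q[u](j)-Q[u'](j)\big)e^{\mathrm ij\eta}\Big|\le\|Q\|e^{-W}\qquad\text{for }|\eta|\le\omega. \tag{3}$$

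*Proof.* By linearity, assume $Q=\prod_{s\in S}X_s^{1+m_s}$ with $S\neq\emptyset$ and $m_s\ge0$. Put $m=\sum_s m_s$. First consider the sums
$$J=\sum_j e^{\mathrm ij\theta_0}\prod_{s\in S}u_{j+s}\sum_{\substack{v_1<\dots<v_l\\ v_i\notin j+S}}\ \prod_{i=1}^l u_{v_i}e^{\mathrm i\theta_iv_i},$$
where $l\le m$, $|\theta_0|\le3\omega/2$, and $|\theta_i|\le k_0/n$ for $i\ge1$.

Split $J$ according to the number of $v_i$ to the left of $j+\min S$, and the offsets $v_i-j$ of those between $j+\min S$ and $j+\max S$. There are $e^{o(W)}$ cases. In each case we sum over increasing tuples in which some gaps are prescribed, with total length at most $4W$. Every other gap $d$ has a weight $e^{\mathrm i\theta d}$ with $|\theta|\le3\omega/2+k_0^2/n\le2\omega$. Up to a factor of modulus one, this is a Taylor coefficient of $G$ in the prescribed gaps, with the remaining variables in $\Omega$. Cauchy's estimate on circles of radius $1/2$ gives
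$$|J-J'|\le e^{o(W)}2^{4W}e^{-5W}\le e^{-2W}. \tag{4}$$

Now fix numbers $\rho_s$, $s\in S$, of modulus one. The points $e^{\mathrm is/n}$ are at least $1/(2n)$ apart. Lagrange interpolation therefore gives
$$F(v)=\sum_{0\le\nu<|S|}c_\nu e^{\mathrm i\nu v/n},\qquad F(s)=\rho_s\ \ (s\in S),\qquad \sum_\nu|c_\nu|\le k_0(4n)^{k_0}.$$
For fixed $j$, put $\psi_v=F(v-j)u_v$. Let $E_l$ and $H_l$ be the elementary and complete homogeneous symmetric polynomials. Comparing coefficients of $\tau^m$ in
$$\prod_{v\in j+S}(1-\tau\psi_v)^{-1}=\prod_{v\notin j+S}(1-\tau\psi_v)\cdot\prod_{v\in\mathbb Z}(1-\tau\psi_v)^{-1}$$
gives
$$H_m(\rho_su_{j+s}:s\in S)=\sum_{l=0}^m(-1)^lE_l(\psi_v:v\notin j+S)\,H_{m-l}(\psi_v:v\in\mathbb Z). \tag{5}$$

Multiply (5) by $e^{\mathrm ij\eta}\prod_{s\in S}u_{j+s}$ and sum over $j$. On the right, write $H_{m-l}$ as a signed sum of at most $2^m$ products of elementary symmetric polynomials, and expand every $F$. In each resulting term, the factors $F(v-j)$ depend on $j$ only through one factor $e^{-\mathrm ij\theta}$ with $0\le\theta\le k_0^2/n$.

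We obtain a linear combination of products, each consisting of one sum $J$ and some values of $G$ with all variables in $\Omega$. The coefficients do not depend on $u$, and their absolute sum is $n^{O(k_0^2)}=e^{o(W)}$. Each product has degree at most $k_0$ in $u$, so its partial products are bounded by $n^{k_0}$. By (4) and Lemma 2.3, replacing $u$ by $u'$ changes the total by at most $e^{-W}$.

Finally, multiply by $\prod_s\rho_s^{-m_s}$ and average over the $\rho_s$. This extracts the monomial $Q$. □

From here until the end of the proof of part (a), we use only (3). Call an integer $t$ an *anchor* if
$$|u_j-u'_j|\le\exp(-n^{0.97})\quad\text{whenever }|j-t|\le W.$$
Every $t\le-W$ is an anchor. A *probe at $t$* is a pair of sequences
$$h(j)=e^{-(j-\tau)^2/n}Q[u](j),\qquad h'(j)=e^{-(j-\tau)^2/n}Q[u'](j),\qquad\tau\in\mathbb R,$$
with two properties:

* $Q$ has degree at most $k_0/2$, involves only $X_s$ with $|s|\le W$, and has $\|Q\|\le e^{W/100}$.
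* $|h(j)|$ and $|h'(j)|$ are at most $2e^{-(j-t)^2/(4n)}$ for all $j$.

In particular, $|\hat h|$ and $|\hat h'|$ are at most $n$. The next lemma passes phase information between neighboring frequencies, an idea familiar from phase retrieval [1].

**Lemma 2.5.** *Assume (3). Suppose that every frequency is within $\omega/8$ of some $\xi$ at which some probe at $t$ has $|\hat h(\xi)|\ge e^{-\sqrt n}$. Then $t$ is an anchor.*

*Proof.* We first show that any two probes at $t$ satisfy
$$\Big|\hat h_1(\xi_1)\overline{\hat h_2(\xi_2)}-\hat h'_1(\xi_1)\overline{\hat h'_2(\xi_2)}\Big|\le\exp(-n^{0.99})\quad\text{if }|\xi_1-\xi_2|\le\omega/2. \tag{6}$$
The first product equals
$$\sum_se^{-\mathrm is\xi_1}\sum_jh_1(j+s)\overline{h_2(j)}\,e^{-\mathrm ij(\xi_1-\xi_2)},$$
and the second has the same form. By the decay of probes, the terms with $|s|>W$ contribute at most $n^{O(1)}e^{-W^2/(16n)}$.

For $|s|\le W$, we can write $h_1(j+s)\overline{h_2(j)}=e^{-2(j-\tau)^2/n}R[u](j)$, where $R$ is covered by (3) and $\|R\|\le e^{W/50}$. The Gaussian factor equals $\mathbb Ee^{\mathrm i\zeta(j-\tau)}$, where $\zeta$ is normal with mean 0 and variance $4/n$. When $|\zeta|\le\omega/2$, apply (3). The other values of $\zeta$ have probability at most $2e^{-W/32}$, and for them the left side of (3) is trivially at most $4n\|R\|$. Summing over $s$ proves (6).

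For $0\le m\le\lceil8\pi/\omega\rceil$, choose $\xi_m$ within $\omega/8$ of $m\omega/4$ and a probe such that $z_m=\hat h_m(\xi_m)$ has modulus at least $e^{-\sqrt n}$. For $m=0$ take $Q=1$, $\tau=t$ and $\xi_0=0$, so that $z_0=z'_0$. By (6),
$$|z_{m+1}-z'_{m+1}|\le e^{\sqrt n}\big(\exp(-n^{0.99})+n|z_m-z'_m|\big).$$
There are $O(\sqrt{\log n})$ steps, so $|z_m-z'_m|\le\exp(-n^{0.98})$ for all $m$.

Now take the probe with $Q=X_s$ and $\tau=t$, where $|s|\le W$. Every $\xi$ is within $\omega/2$ of some $\xi_m$, so one more application of (6) gives $|\hat h(\xi)-\hat h'(\xi)|\le\exp(-n^{0.97})$. Fourier inversion at $j=t$ gives the same bound for $|u_{t+s}-u'_{t+s}|$. □

Let $\nu_0=\lceil20\pi/\omega\rceil$ and $b_0=2\,\nu_0!$. Since $\nu_0=O(\sqrt{\log n})$, we have $b_0=n^{o(1)}$. We now show that far from all anchors, both profiles are very smooth along progressions whose step is a multiple of $b_0$.

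**Lemma 2.6.** *Assume (3). There is an absolute constant $0<c_0<1/2$, independent of $\Lambda$, with the following property. Let $j_0$ be at distance $D$ from the nearest anchor, let $b\le n^{1/10}$ be a positive multiple of $b_0$, and let $r\ge1$ be an integer with*
$$rb\le c_0\min(W,D^2/n).$$
*Then $|\nabla_b^ru(j_0)|$ and $|\nabla_b^ru'(j_0)|$ are at most $32^{-r}$.*

*Proof.* Suppose not. We will find an anchor at distance less than $D$ from $j_0$. Let $\varepsilon>0$ be a small absolute constant, fixed in Step 2. Put
$$k=2\lceil\pi b/\varepsilon\rceil,\qquad w(j)=e^{-(j-j_0)^2/(2nk)}.$$

*Step 1: choosing the location.* Let $N_s$ be the maximum of $w(j)|\nabla_b^sv(j)|$ over $j\in\mathbb Z$ and $v\in\{u,u'\}$. We have $N_0\le1$ and $N_r>32^{-r}$. Hence some $0\le s<r$ has
$$N_s\le32^{-s},\qquad N_{s+1}>32^{-s-1}.$$
By symmetry, assume that $N_{s+1}$ is attained by $u$, at the point $t$. Since $|\nabla_b^{s+1}u|\le2^r$, we have $w(t)\ge64^{-r}$, and so
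$$(t-j_0)^2\le2nkr\log64.$$
For small $c_0$ this is less than $D^2$, and it is also $o(n^2)$. It remains to show that $t$ is an anchor.

Define the real sequence
$$\varphi(j)=32^s\,\nabla_b^su(j)\,w(j)\,e^{-(j-t)^2/(2nk)},$$
and define $\varphi'$ in the same way from $u'$. Then
$$|\varphi(j)|,\ |\varphi'(j)|\le e^{-(j-t)^2/(2nk)}. \tag{7}$$
The Gaussian weights at $t$ and $t-b$ have ratio $1+o(1)$. The choice of $t$ thus gives $|\varphi(t)-\varphi(t-b)|\ge1/64$.

*Step 2: finding a frequency.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi$ be the $2\pi$-periodic function equal to $\chi_0(\theta/\varepsilon)$ on $[-\pi,\pi]$. The Fourier coefficients of $(1-e^{-\mathrm i\theta})\chi(\theta)$ are successive differences of those of $\chi$, and have absolute sum $O(\varepsilon)$. In the formula
$$\varphi(t)-\varphi(t-b)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\varphi(\xi)e^{\mathrm it\xi}(1-e^{-\mathrm ib\xi})\,d\xi,$$
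insert $1=\chi(b\xi)+(1-\chi(b\xi))$. The first part is $O(\varepsilon)\|\varphi\|_\infty$, and we fix $\varepsilon$ so that this is at most $1/128$. The second part then yields a frequency $\xi$ with
$$|\hat\varphi(\xi)|\ge1/256,\qquad \operatorname{dist}(b\xi,2\pi\mathbb Z)\ge\varepsilon.$$

By Dirichlet's approximation theorem, some integer $1\le\nu\le\nu_0$ has $2\nu\xi\equiv\beta\pmod{2\pi}$ with $|\beta|\le\omega/10$. Since $2\nu$ divides $b$, we have $|\beta|\ge2\nu\varepsilon/b$. Every frequency is within $\omega/10$ of some $l\beta$ with $l$ an integer and $|l|\le\pi/|\beta|$. For such $l$, we have $|2\nu l|\le\pi b/\varepsilon\le k$. So every frequency is within $\omega/10$ of $m\xi$ for some even $m$ with $|m|\le k$.

*Step 3: building a probe near $m\xi$.* Put $R=\lfloor n^{1/3}\rfloor$ and
$$\psi(j)=2^{-R}\sum_{v=0}^R\binom Rv e^{\mathrm iv\xi}\varphi(j-v),\qquad\text{so that}\qquad|\hat\psi(\zeta)|=|\hat\varphi(\zeta)|\,\Big|\cos\frac{\zeta-\xi}2\Big|^R.$$
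Both $\varphi$ and $\psi$ are supported on at most $2n$ points. Hence $\alpha=\|\psi\|_\infty\ge1/(512n)$.

Let $\psi_0$ be the $\ell^2$ projection of $\psi$ onto the frequencies within $n^{-1/8}$ of $\xi$. Outside this arc, $|\hat\psi|\le2n\exp(-cn^{1/12})$, so
$$\|\psi-\psi_0\|_\infty\le\|\psi-\psi_0\|_2\le\alpha/n.$$
Set $\Psi=\psi^{(k+m)/2}\,\overline\psi^{\,(k-m)/2}$, and define $\Psi_0$ in the same way from $\psi_0$. Then
$$\|\Psi\|_2\ge\alpha^k,\qquad\|\Psi-\Psi_0\|_2\le\frac kn\Big(1+\frac1n\Big)^{k-1}\alpha^k\le\frac{\alpha^k}2.$$
The transform of $\Psi_0$ is supported within $kn^{-1/8}=o(\omega)$ of $m\xi$. By Parseval's identity, some $\zeta$ in that arc has
$$|\hat\Psi(\zeta)|\ge\alpha^k/2\ge e^{-\sqrt n}.$$

The sequence $\Psi$ is a linear combination, with coefficients of absolute sum at most 1, of products
$$h(j)=\prod_{l=1}^k\varphi(j-v_l),\qquad0\le v_l\le R.$$
One of these products therefore has $|\hat h(\zeta)|\ge e^{-\sqrt n}$.

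We check that $(h,h')$ is a probe at $t$. Its $2k$ Gaussian factors multiply to $e^{-(j-\tau)^2/n}$ times a constant of size at most 1. Its polynomial has degree $k\le k_0/2$ and offsets at most $rb+R\le W$. The norm of the polynomial is at most $64^{rk}$, which is at most $e^{W/100}$ for small $c_0$. The required decay follows from (7), because $(j-v_l-t)^2\ge(j-t)^2/2-R^2$ and $R^2=o(n)$.

Lemma 2.5 now shows that $t$ is an anchor, a contradiction. □

*Proof of Theorem 2.1.* (a) Take $C>C_1\Lambda$, so that (3) holds, and put $d=u-u'$. Fix $j_*\in[1,n]$ and let $t$ be a nearest anchor, so that $|j_*-t|\le2n$. There is nothing to prove if $|j_*-t|\le W$. Property (3) is invariant under $j\mapsto n+1-j$, so we may assume $t<j_*$. Each $j\in[t,j_*]$ is then at distance exactly $j-t$ from the set of anchors.

Suppose that
$$|d_j|\le e^{-H}\text{ on }[t-W,t+D],\qquad D\ge W,\qquad n^{0.92}\le H\le n^{0.97}. \tag{8}$$
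This holds initially with $D=W$ and $H=n^{0.97}$. Put $r=\lfloor H/5\rfloor$ and $y=c_0\min(W,D^2/n)$. Let $b$ be the largest multiple of $b_0$ with $rb\le y$. Since $y=n^{1-o(1)}$ and $b_0=n^{o(1)}$, we have $rb\ge y/2$ and $b\le n^{1/10}$.

Let $d^+$ equal $d$ to the right of $t+D$ and zero elsewhere. For $t+D<j\le\min(j_*,t+D+rb)$, Lemma 2.6 and (8) give
$$|\nabla_b^rd^+(j)|\le2\cdot32^{-r}+2^re^{-H}\le3\cdot32^{-r}.$$
Summing $r$ times along the progression, we find for the same $j$ that
$$|d_j|=\Big|\sum_{l=0}^{r-1}\binom{l+r-1}{l}\nabla_b^rd^+(j-lb)\Big|\le3\cdot8^{-r}\le e^{-H/3}.$$
Each step thus reaches $j_*$ or increases $D$ by at least $y/2$, at the price of dividing $H$ by 3.

The number of steps that start with $2^lW\le D<2^{l+1}W$ is at most
$$1+\frac2{c_0}\Big(2^l+2^{-l}\frac nW\Big).$$
Summing over $l\ge0$ with $2^lW\le2n$ gives at most $C_2n/W\le(C_2/\Lambda)\log n$ steps, where $C_2$ is independent of $\Lambda$. Choose $\Lambda\ge20C_2\log3$. Then $H\ge n^{0.92}$ throughout, so $|d_{j_*}|\le\exp(-n^{0.9})$. Since $j_*$ and $\sigma$ were arbitrary, (a) follows.

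(b) We use the minimum distance estimator [5, Chapters 6–7]. Given a finite family $\mathcal F$ and $N$ samples from $P$, with probability at least $1-1/N$ it selects a member whose total variation distance from $P$ is at most
$$3\min_{P^*\in\mathcal F}d_{\rm TV}(P,P^*)+O\Big(\sqrt{\log(N|\mathcal F|)/N}\Big).$$
Let $\mathcal F$ come from the profiles whose entries are multiples of $1/N$. Then $|\mathcal F|\le(N+1)^{n|\Sigma|}$, and the minimum is at most $n|\Sigma|/N$. The error is $o(N^{-1/3})$, so (a) applies. □

### 2.3 The bound for emissions is tight

The examples below alternate between even and odd positions under a smooth envelope. This source of ambiguity appears in [12] and is also discussed in [2]. Regularity is not needed here.

**Theorem 2.7.** *Fix $q$, tied transitions, $0<\gamma<1$, and distinct distributions $\pi^+,\pi^-$ on $\Sigma$ with full support. There is $c>0$ such that, for all large $n$, there are profiles $p^+,p^-$ with entries on the segment from $\pi^+$ to $\pi^-$ that satisfy*
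$$d_{\rm TV}(P_{p^+},P_{p^-})\le\exp(-cn/\log n),$$
*although $d_{\rm TV}(p_j^+,p_j^-)\ge(1-\gamma)\,d_{\rm TV}(\pi^+,\pi^-)$ for at least $(1-\gamma)n$ positions $j$.*

*Proof.* Write $\pi^\pm=\pi\pm\rho$. Put $m=\lfloor\gamma n/5\rfloor$, $\lambda=m/(2\log n)$, and
$$F(z)=\exp\big(-e^{(2m-z)/\lambda}-e^{(z-n+2m)/\lambda}\big),\qquad p_j^\pm=\pi\pm(-1)^jF(j)\rho.$$
We have $F(j)\ge1-\gamma$ at all but $4m+O(\lambda)$ positions, which gives the stated separation. Also $F(j)\le e^{-n}$ when $j\le3m/2$ or $j\ge n-3m/2$.

We work in the Banach algebra $\ell^1(\Sigma^*)$, whose product is concatenation. Matrices over it carry the maximum row-sum norm. For a complex vector $\nu$ on $\Sigma$ with sum 1, put $K(\nu)=T(q)\operatorname{diag}(\nu,1)$. Then $\|K(\nu)\|\le\|\nu\|_1$, and
$$P_p=(1,0)\,K(p_1)\cdots K(p_n)\,T(q)\,(1,1)^{\mathsf T}.$$

*The two ends.* Put $K=K(\pi)$, and choose $\sigma$ with $q(\sigma)>0$. Let $U\in\{M,D\}$ be the starting state. If $a_{MD}>0$, the paths $UMM$ and $UMDM$ can both emit $\sigma\sigma$ after leaving $U$. Otherwise $a_{MI}>0$, and $UMIM$ and $UMMM$ can both emit $\sigma\sigma\sigma$. In either case $\|K^3-K^2\|<2$.

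The zero-two law [8] states that a positive contraction $V$ on an $L^1$ space with $\|V^{l+1}-V^l\|<2$ for some $l$ has $\|V^{l+1}-V^l\|\to0$. Applied to right multiplication by $K$, it gives a constant $l_0$ with $\|K^{l_0}(K-I)\|\le1/4$. Hence
$$\|K^{v}(K-I)^l\|\le4^{-l}\quad\text{whenever }v\ge l_0l. \tag{9}$$

*The middle.* Define the entire function
$$\Gamma(\zeta)=\prod_{j=m+1}^{n-m}K\big(\pi+(-1)^jF(j+\zeta)\rho\big).$$
Let $E_j=-\log F(j)$. Since $\cos1>1/2$, the derivative of $F$ on the disc of radius $\lambda$ around $j$ is at most $(C/\lambda)\min(E_j,1/E_j)$ in modulus. The squares of these minima sum to $O(\lambda)$. So for $|\zeta|\le\lambda$,
$$\sum_j|F(j+\zeta)-F(j)|^2\le C|\zeta|^2/\lambda.$$
For $\nu$ on the segment and complex $z$, the Cauchy–Schwarz inequality and $\sum_\sigma\rho(\sigma)=0$ give
$$\|\nu+z\rho\|_1^2\le\sum_\sigma\frac{|\nu(\sigma)+z\rho(\sigma)|^2}{\nu(\sigma)}\le1+C|z|^2.$$
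Thus $\|\Gamma(\zeta)\|\le\exp(C|\zeta|^2/\lambda)$ for $|\zeta|\le\lambda$. Take $r=\lfloor c_1\lambda\rfloor$ with $c_1>0$ so small that $\|\Gamma(\zeta)\|\le e^{r/2}$ for $|\zeta|\le3r$. Cauchy's estimate gives
$$\|\Gamma^{(l)}(s)\|\le l!\,(2r)^{-l}e^{r/2}\le2^{-l}e^{r/2}\qquad(s\in[0,r],\ l\le r). \tag{10}$$
The same bound holds for the $l$-th differences of $\Gamma$ within $[0,r]$.

*Sliding the middle.* For integers $0\le s\le r$, let
$$H(s)=(1,0)\,K^{m+s}\,\Gamma(s)\,K^{m-s}\,T(q)\,(1,1)^{\mathsf T}.$$
This is the sequence distribution for a profile with entries $\pi+(-1)^{j-s}F(j)\rho$ on $m+s<j\le n-m+s$, and $\pi$ elsewhere. It is within $ne^{-n}$ of $P_{p^+}$ for even $s$, and of $P_{p^-}$ for odd $s$. The $r$-th difference of $H$ therefore has norm at least
$$2^{r-1}\|P_{p^+}-P_{p^-}\|_1-2^rne^{-n}.$$
Since $r=o(m)$, the Leibniz rule for differences, (9) and (10) bound the same norm by
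$$\sum_{l_1+l_2+l_3=r}\binom r{l_1,l_2,l_3}4^{-l_1}2^{-l_2}4^{-l_3}e^{r/2}=e^{r/2}.$$
As $\log2>1/2$, we obtain $\|P_{p^+}-P_{p^-}\|_1\le e^{-cr}$. □

It follows that $\exp(o(n/\log n))$ sequences cannot distinguish the two models with success probability above $1/2+o(1)$. So the exponent in Theorem 2.1 has the right order even for constant average error. The segment can be chosen to avoid $q$. In the deletion-free case, both models then satisfy the identifiability condition of [11] with a constant margin.

### 2.4 Estimating the topology with no deletion states

We now allow the transitions to be unknown and to vary with position. Following [11], let $x_i$ and $y_i$, for $1\le i\le n+1$, be the probabilities of moving to $M_i$ from $M_{i-1}$ and from $I_{i-1}$, respectively.

**Theorem 2.8.** *Fix $0<\mu<1/2$, and consider deletion-free models with all $x_i,y_i\in[\mu,1-\mu]$ and arbitrary emissions. There are $c,C>0$ such that the following hold as $n\to\infty$.*

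*(a) An estimator that knows only $\mu$ finds $n$ with probability $1-o(1)$ from the lengths of any $N\ge n^{C\log n}$ sequences.*

*(b) There are two such models, with $n$ and $n+1$ match states, at total variation distance at most $n^{-c\log n}$. Their match emissions can be taken different from $q$, though exponentially close to it.*

*Proof.* The length is $n$ plus $n+1$ independent insertion lengths. With $\alpha_i=1-x_i/y_i$ and $\beta_i=1-1/y_i$,
$$\mathbb E(1+w)^L=(1+w)^n\prod_{i=1}^{n+1}\frac{1+\alpha_iw}{1+\beta_iw}. \tag{11}$$
The logarithm of (11) is $\sum_{l\ge1}(-1)^{l-1}\kappa_lw^l/l$, where
$$\kappa_l=n+\sum_i(\alpha_i^l-\beta_i^l).$$

(a) All $\alpha_i,\beta_i$ lie in $[1-1/\mu,1-\mu]$. The polynomial
$$s(1-\mu+\mu s)^{J-1}=\sum_{l=1}^Jc_ls^l$$
has nonnegative coefficients summing to 1. On that interval its modulus is at most $\mu^{-1}(1-\mu^2)^{J-1}$. Hence $\sum_lc_l\kappa_l$ is within $1/4$ of $n$ once $J\ge C_3\log n$, for a constant $C_3$ depending only on $\mu$.

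Take $J=\lceil C_3\log L_0\rceil$, where $L_0$ is the length of the first sequence. With probability $1-o(1)$ we have $n\le L_0\le n^2$. Use the other sequences to estimate the coefficients $\mathbb E\binom Ll$ of (11), for $l\le J$, by sample means. By (11),
$$\mathbb E\binom Ll^2\le n^{2l}\,\mathbb E(1+1/n)^{2L}\le Cn^{2l}.$$
Each $\kappa_l$ is a polynomial in these coefficients. It has weighted degree $l$, and its own coefficients have absolute sum at most $l2^l$. So errors of $n^{-CJ}$ in the sample means, with $C$ large, change $\sum_lc_l\kappa_l$ by less than $1/4$. Chebyshev's inequality gives this accuracy from $n^{O(J)}$ sequences, and rounding gives $n$.

(b) We perturb a Chebyshev polynomial, a device used for Poisson binomial distributions in [6]. First let all match states emit from $q$, so that only the lengths matter. Take all $y_i=1/2$. Then $\beta_i=-1$, and each $\alpha_i$ can be any point of $[-\rho,\rho]$, where $\rho=1-2\mu$.

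Put $J=\lfloor c_2\log n\rfloor$ and $m=\lfloor n/J\rfloor$. Let $s_1,\dots,s_J$ be the roots of the monic Chebyshev polynomial on $[-\rho,\rho]$. This polynomial takes the values $\pm2(\rho/2)^J$ alternately at $J+1$ points of the interval. Define $\tilde s_1,\dots,\tilde s_J$ by
$$\prod_l(1+\tilde s_lw)\equiv\Big(\frac{1-w}{1+w}\Big)^{1/m}\prod_l(1+s_lw)\pmod{w^{J+1}}.$$
By Cauchy's estimate on $|w|=1/2$, the coefficients of the real polynomials $\prod_l(s-s_l)$ and $\prod_l(s-\tilde s_l)$ differ by $O(4^J/m)$ in total. For small $c_2$ this is less than $2(\rho/2)^J$. The signs still alternate, so all $\tilde s_l$ are real and lie in $[-\rho,\rho]$.

In the model with $n$ match states, let each $s_l$ occur $m$ times among the $\alpha_i$. In the model with $n+1$ match states, do the same with the $\tilde s_l$. Set all remaining $\alpha_i$ to zero. By (11), the two models share $\kappa_1,\dots,\kappa_J$, and all their $\kappa_l$ are $O(n)$.

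Put $w=e^{\mathrm i\theta}-1$. For $|\theta|\le n^{-1/3}$, the characteristic functions of the two lengths differ by $O(n^{1-J/3})$. For $n^{-1/3}\le|\theta|\le\pi$, both have modulus at most $\exp(-cn^{1/3})$, because each insertion length takes each of the values 0 and 1 with probability at least $\mu/2$. Fourier inversion and (1) give total variation distance at most $n^{-c\log n}$.

Finally, move each match distribution by $e^{-n}$ away from $q$. This adds only $O(ne^{-n})$ to the distance. □

**Corollary 2.9.** *Fix tied deletion-free transitions $x,y\in[\mu,1-\mu]$. An estimator that knows only $q$ and $\mu$ recovers $n$ exactly, and $x$, $y$ and the profile to within $\exp(-n^{0.9})$, from $\exp(O(n/\log n))$ sequences with probability $1-o(1)$.*

*Proof.* Find $n$ by Theorem 2.8. Then $L-n$ is a sum of $n+1$ independent variables, each with mean $m=(1-x)/y$ and variance $m(2/y-1)-m^2$. The sample mean and variance determine $x$ and $y$ to within $N^{-0.4}$ with probability $1-o(1)$. Using these estimates changes every $P_p$ by $O(nN^{-0.4})=o(N^{-1/3})$ in total variation. The proof of Theorem 2.1(b) therefore still applies. □

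## 3 CONCLUSION

We determined, up to constants in the exponents, the worst-case amount of data needed for two estimation problems. With known regular tied transitions, the emission probabilities take $\exp(\Theta(n/\log n))$ sequences. This includes strings of probabilities at any fixed deletion rate in $(0,1)$. In the tied deletion-free case, the transitions and $n$ need not be known. For deletion-free models with transition probabilities bounded away from 0 and 1, the topology takes $n^{\Theta(\log n)}$ sequences. In both problems it is unnecessary to wait for a sequence without gaps, but identifiability does not make polynomially many sequences sufficient.

Three questions remain open. The estimator in Theorem 2.1 searches over a net, and we do not know whether its running time can be brought down to its sample size. We have not proved the upper bound for emissions when the transitions are irregular or vary with position. Finally, the lower bound for the topology uses match emissions close to $q$, and fewer sequences might suffice when they are well separated from it.
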